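\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\End}{{\rm End}}
\newcommand{\rk}{{\rm rk}\,}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sse}{\subseteq}
\newcommand{\fe}{\varphi}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\eop}{\hfill $\square$ \smallskip}

\begin{document}

\begin{center} \large On automorphism groups of short algorithms \\
for multiplication of $4\times4$ matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Burichenko proved that the automorphism group of a complex algorithm of length $l\leq22$ for
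$3\times3$ matrices embeds in $S_l\times S_3$. We prove that, over an algebraically closed field
of any characteristic, the automorphism group of a bilinear algorithm of length $l\leq47$ for
$4\times4$ matrices acts faithfully on its summands, and so embeds in $S_l$. This covers every
algorithm that would beat the present complex record $48$, and every optimal algorithm in
characteristic $2$. The statement is false for $l=52$. Its analogue for $3\times3$ matrices is true
for $l\leq23$ and false for $l=24$. The main step is a new lower bound: over every field,
multiplication of a $3\times4$ by a $4\times4$ matrix has rank at least $32$. It also raises the lower
bound for the rank of $4\times4$ matrix multiplication from $34$ to $36$.
\end{abstract}

\paragraph{1. Introduction. Definitions and the results.}
A bilinear algorithm for matrix multiplication is the same thing as a decomposition of a certain
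tensor, and we use the latter language, with the notation of \cite{B1}. The ground field $F$ is
algebraically closed, of arbitrary characteristic, unless stated otherwise.

Write $M_{mn}$ for the space of $m\times n$ matrices, $e_{ij}$ for the matrix units, and $E$ for the
identity matrix. Put
$$ \la m,n,p\ra=\sum_{i,j,k} e_{ij}\ot e_{jk}\ot e_{ki}\in M_{mn}\ot M_{np}\ot M_{pm}\,.$$
Pairing matrices entrywise, we also regard this tensor as the trilinear form $\tr(XYZ)$.
A {\em decomposition} of length $l$ is a multiset $\cP$ of $l$ nonzero tensors $x_i\ot y_i\ot z_i$,
the {\em summands}, whose sum is the given tensor. The least possible length is the {\em rank}.
The rank of $\la m,n,p\ra$ does not depend on the order of $m,n,p$, and $\rk\la1,n,p\ra=np$.

The following estimates hold over every field. Hopcroft and Kerr \cite{HK} proved that
$\rk\la2,3,3\ra\leq15$ and $\rk\la2,4,4\ra\leq26$. The first of these is an equality \cite{B3},
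\cite[Theorem 1]{Y}. For the second, Yang \cite[Theorem 2]{Y} proved
\begin{equation}\label{yang}
\rk\la2,4,4\ra\geq25\,.
\end{equation}
Bl\"aser \cite{Bl} proved that $\rk\la n,m,n\ra\geq2mn+2n-m-2$ for $m\geq n\geq3$. In particular,
$\rk\la3,3,4\ra\geq24$ and $\rk\la4,4,4\ra\geq34$. The shortest known decompositions of $\la4,4,4\ra$
have length $47$ in characteristic $2$ \cite{Fa}, and length $48$ in the other characteristics
\cite{No}, \cite{DPS}.

Let $\cP$ be a decomposition of $\la n,n,n\ra$, and let $M=M_{nn}$. Consider the transformations of
$M\ot M\ot M$ composed of invertible linear maps of the three factors and a permutation of the
factors. Those which preserve $\cP$ form the group $\Aut(\cP)$. By \cite{dG}, \cite{B2}, an element of
$\Aut(\cP)$ that does not permute the factors has the form
$$ T(a,b,c)\colon x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1}\,,\qquad a,b,c\in GL(n,F)\,.$$
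We call it {\em one-sided} if exactly one of $a,b,c$ is not scalar.

For $F=\mC$, $n=3$ and $l\leq22$, Burichenko \cite[Theorems 2 and 8]{B1} obtained two restrictions on
$\Aut(\cP)$. An automorphism is determined by the way it permutes the summands and the factors, and
there are no one-sided automorphisms. We ask up to which length such restrictions hold, and whether
they hold for short algorithms of the next size. Our main result is the following.
\smallskip

\noindent{\bf Theorem 1.} {\em Let $\cP$ be a decomposition of $\la4,4,4\ra$ of length $l\leq47$ over an
algebraically closed field. Then

{\rm(A)} $\Aut(\cP)$ acts faithfully on the summands, and so is isomorphic to a subgroup of $S_l$;

{\rm(B)} $\Aut(\cP)$ has no one-sided elements.

\noindent There is a decomposition of length $52$ for which both {\rm(A)} and {\rm(B)} fail.}
\smallskip

In characteristic $2$ the theorem applies to all optimal algorithms. In the other characteristics it
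concerns, like the theorems of \cite{B1}, algorithms shorter than any known at present. We do not
settle the lengths $48,\ldots,51$; see Section 6.

The proof has two parts. The first expresses the exact threshold through ranks of rectangular formats. Put
$$ s(n)=\min_{0<d<n}\bigl(\rk\la d,n,n\ra+\rk\la n-d,n,n\ra\bigr)\,.$$

\noindent{\bf Proposition 2.} {\em Let $2\leq n\leq4$. Assertions {\rm(A)} and {\rm(B)} hold for every
decomposition of $\la n,n,n\ra$ of length less than $s(n)$. Both fail for some decomposition of length
$s(n)$, whose automorphism group is infinite.}
\smallskip

This is a refinement of the eigenspace argument of \cite{B1}. Since $s(3)=9+15=24$, the restrictions
of \cite{B1} hold up to length $23$, without the factor $S_3$, and no further.

For $n=4$ we have $s(4)=\min(16+\rk\la3,4,4\ra,\ 2\,\rk\la2,4,4\ra)$. The best earlier estimate for
$\rk\la3,4,4\ra$ that we know over $\mC$ is $29$, which follows from (\ref{yang}) by substitution. It
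would give Theorem~1 only for $l\leq44$. So the second and main part of the proof is a new lower bound.
\smallskip

\noindent{\bf Theorem 3.} {\em Over every field, $\rk\la3,4,4\ra\geq32$ and $\rk\la4,4,4\ra\geq36$.}
\smallskip

We start from the method developed for $\la m,2,p\ra$ by Shitov \cite{Sh} and Yang \cite{Y}; see also
\cite{TPSR}. From it come the restriction to a generic column of the first matrix, Lemma~7(b), and the
use of skew-symmetric relations, as in Lemma~9. The new ingredients are a pair of spaces of quotients,
one for each of the other two matrices, and the constraints on this pair in Lemmas 10--12.

\paragraph{2. Direct sums and the threshold.}
We need the substitution method (see \cite[Chapter 17]{BCS}) in the following form.
\smallskip

\noindent{\bf Lemma 4.} {\em Let $\tau=\sum_{i=1}^r\alpha_i\ot\beta_i\ot\gamma_i$ be a trilinear form on
$A\times B\times C$ that vanishes on a product of subspaces $A_1\times B_1\times C_0$. Let $I$ be a set
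of indices such that $\alpha_i$ vanishes on $A_1$ for $i\in I$, and let
$$m=\dim\{z\in C_0\mid \gamma_i(z)=0\ \mbox{for all}\ i\notin I\}\,.$$
Then the restriction of $\tau$ to $A_1\times B_1\times C$ has rank at most $r-|I|-(\dim C_0-m)$.}
\smallskip

{\em Proof.} Choose $\dim C_0-m$ forms $\gamma_i$, $i\notin I$, that are independent on $C_0$, and let
$C_1$ be their common kernel. Then $C=C_0+C_1$, so the rank in question does not change when $C$ is
replaced by $C_1$. On $A_1\times B_1\times C_1$ the chosen terms vanish, and so do the terms with
$i\in I$. \eop

We may always take $I=\emptyset$. Then $m=0$, provided that $\tau(\cdot,\cdot,z)\ne0$ for all nonzero
$z\in C_0$.
\smallskip

\noindent{\bf Lemma 5.} {\em If each of the sums $\sum d_j$, $\sum e_j$, $\sum f_j$ is at most $4$, then
$$\rk\bigoplus_j\la d_j,e_j,f_j\ra=\sum_j\rk\la d_j,e_j,f_j\ra\,.$$}

{\em Proof.} For any tensor $\tau'$ we have $\rk(\la1,p,q\ra\oplus\tau')=pq+\rk\tau'$. To see this, apply
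Lemma~4 with $I=\emptyset$, taking for $C_0$ the factor of dimension $pq$ of the first summand, and for
$A_1,B_1$ the factors of $\tau'$ in the other two positions. So we may remove all summands in which one of
the three sizes is $1$. If more than one summand remains, the sum is $\la2,2,2\ra\oplus\la2,2,2\ra$.
By \cite{AS}, multiplication in an associative unital algebra of dimension $d$ with $t$ maximal two-sided
ideals has rank at least $2d-t$. For $M_{22}\times M_{22}$ this gives $14=2\,\rk\la2,2,2\ra$. \eop

\noindent{\bf Lemma 6.} {\em Let $\cP$ be any decomposition of $\la n,n,n\ra$, $n\geq2$. An automorphism
that fixes all summands of $\cP$ does not permute the factors.}
\smallskip

{\em Proof.} Suppose that it does. Using the cyclic symmetry, and passing to the inverse if necessary, we
may assume that it maps the first factor onto the second. Write
$\tr(XYZ)=\sum\alpha_i(X)\beta_i(Y)\gamma_i(Z)$. Then there is an invertible linear map $\fe$ of $M$ such
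that $\beta_i\circ\fe$ is proportional to $\alpha_i$ for every $i$. Hence $X\fe(X')=X'\fe(X)$ for all
$X,X'$. Taking $X'=E$ we get $\fe(X)=X\fe(E)$, so $\fe(E)$ is invertible. It follows that $XX'=X'X$ for all
$X,X'$, which is false. \eop

{\em Proof of Proposition 2.} We begin with the example. Split $\la n,n,n\ra$ into the terms
$e_{ij}\ot e_{jk}\ot e_{ki}$ with $i\leq d$ and those with $i>d$. Take an optimal decomposition of each
part in its own coordinate subspaces. Every summand is fixed by all $T(a,E,E)$ with
$a={\rm diag}(t,\ldots,t,1,\ldots,1)$, where $t\ne0$ occurs $d$ times. For a suitable $d$ the length is $s(n)$.

Now let $\cP$ have length $l$, and suppose that (A) fails. By Lemma~6, all summands are fixed by some
$T(a,b,c)$, and we may assume that $a$ is not scalar. The $x_i$ span $M$ and are eigenvectors of
$x\mapsto axb^{-1}$. Likewise the $y_i$ span $M$ and are eigenvectors of $y\mapsto byc^{-1}$. A tensor
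product of invertible operators is diagonalizable only if both operators are
(\cite[Lemma 6]{B1}; the proof works over $F$). So we may assume that $a,b,c$ are diagonal.

Let their distinct eigenvalues be $a_i$, $b_j$, $c_k$, with multiplicities $d_i$, $e_j$, $f_k$. Then
$\la n,n,n\ra$ is a sum of blocks $\la d_i,e_j,f_k\ra$. Group the blocks according to the pair
$(a_i/b_j,\,b_j/c_k)$. Two triples $(i,j,k)$ from one group differ in all three places, so each group is a
direct sum to which Lemma~5 applies. This direct sum equals the sum of those summands of $\cP$ whose first
two factors have the given pair of eigenvalues. Therefore
\begin{equation}\label{blocks}
l\geq\sum_{i,j,k}\rk\la d_i,e_j,f_k\ra\geq\rk\la d_1,n,n\ra+\rk\la n-d_1,n,n\ra\geq s(n)\,.
\end{equation}

Finally, suppose that (B) fails, say $T(a,E,E)\in\Aut(\cP)$ with $a$ not scalar. The decomposition gives
$\xi\eta=\sum_i\tr(y_i\eta)\tr(z_i\xi)\,x_i$ for $\xi,\eta\in M$. Rescale the factors so that proportional
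$y_i$ are equal, and collect the terms with the same $y_i=y$:
\begin{equation}\label{right}
\xi\eta=\sum_y\tr(y\eta)\,\fe_y(\xi)\,,\qquad \fe_y\in\End(M)\,,\qquad\sum_y\rk\fe_y\leq l\,.
\end{equation}
As $T(a,E,E)$ permutes the summands with a given $y$, each $\fe_y$ commutes with left multiplication by $a$.
Take an eigenspace of $a$, of dimension $d$ with $0<d<n$, and let $M'\sse M$ consist of the matrices with
columns in it. Then $M'$ is invariant under all $\fe_y$. So (\ref{right}) induces formulae for right
multiplication on $M'\cong M_{dn}$ and on $M/M'\cong M_{n-d,n}$. The ranks of $\fe_y$ on $M'$ and on $M/M'$
add up to at most $\rk\fe_y$. Hence $l\geq\rk\la d,n,n\ra+\rk\la n-d,n,n\ra\geq s(n)$. \eop

\paragraph{3. Coordinatewise products.}
We turn to the bound $\rk\la3,4,4\ra\geq32$. Rank does not increase under field extension, so $F$ is still
algebraically closed. Assume, to get a contradiction, that
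$$ \tr(XYZ)=\sum_{i=1}^r\alpha_i(X)\beta_i(Y)\gamma_i(Z)\,,\qquad r\leq31\,,$$
where $X\in M_{34}$, $Y\in M_{44}$, $Z\in M_{43}$, and all the linear forms are nonzero.

Two standard consequences of dimension theory will be used.

(H) If a bilinear map $A\times B\to C$ of nonzero spaces has no zero divisors, then
$\dim C\geq\dim A+\dim B-1$. This is Hopf's lemma; it holds because the kernel of $A\ot B\to C$ misses the
Segre variety.

(D) If a matrix of size $(k+1)\times k$ depends linearly on a vector of a $d$-dimensional space, then the
vectors for which its rank is less than $k$ form a cone of dimension at least $d-2$. For size $k\times k$
the dimension is at least $d-1$.

Let $R=F^r$, with coordinatewise multiplication. Let $\sigma(f)$ be the sum of the coordinates of $f\in R$.
Orthogonal complements in $R$ refer to the nondegenerate form $\sigma(ff')$. Put
$\wh X=(\alpha_i(X))_i$, $\wh Y=(\beta_i(Y))_i$ and $\wh Z=(\gamma_i(Z))_i$. Then
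\begin{equation}\label{basic}
\sigma(\wh X\wh Y\wh Z)=\tr(XYZ)\,,
\end{equation}
and so each of the three maps into $R$ is injective.

Let $U$ be the space of columns of height $3$, and $U^\ast$ the space of rows of length $3$. The letters
$t,v,w$ denote rows of length $4$, and $q$ denotes a column of height $4$. For a fixed row $v\ne0$ put
$$ V'=\{q\mid vq=0\}\,,\qquad x_u=\wh{uv}\in R\,,\qquad p_i(u)=\alpha_i(uv)\qquad(u\in U)\,.$$
Thus $p_i\in U^\ast$, and $p_i(u)$ is the $i$-th coordinate of $x_u$.
\smallskip

\noindent{\bf Lemma 7.} {\em The row $v$ can be chosen so that

{\rm(a)} all $p_i$ are nonzero;

{\rm(b)} $x_u\wh Y\ne0$ whenever $u\ne0$ and $Y\ne0$;

{\rm(c)} for each $Z\ne0$, the forms $p_i$ with $\gamma_i(Z)\ne0$ are not all proportional;

{\rm(d)} for some $i$, the bilinear form $(q,w)\mapsto\beta_i(qw)$, with $q$ restricted to $V'$, has rank at
least $2$.}
\smallskip

{\em Proof.} For each set $I$ of indices, require that the span of the $p_i$, $i\in I$, have the greatest
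dimension attained for any $v$. These are finitely many nonempty open conditions on $v$. We show that they
imply (a)--(c). Part (a) is the case $|I|=1$.

(b) Choose $t$ with $tY\ne0$. For $u\ne0$ we have $utY\ne0$, so $\wh{ut}\,\wh Y\ne0$ by (\ref{basic}). This
means that the forms $u\mapsto\alpha_i(ut)$ with $\beta_i(Y)\ne0$ span $U^\ast$. By the choice of $v$, the
same holds with $v$ in place of $t$.

(c) Suppose that this fails for some $Z$. Then for every $t$ the forms $u\mapsto\alpha_i(ut)$ with
$\gamma_i(Z)\ne0$ span a space of dimension at most $1$. For $t\ne0$ this space contains all rows of $Z$,
because $tYZu=\sum\alpha_i(ut)\beta_i(Y)\gamma_i(Z)$. Hence the rows of $Z$ are multiples of one nonzero
$p\in U^\ast$, and every $\alpha_i$ with $\gamma_i(Z)\ne0$ vanishes on $A_1=\{X\mid pX=0\}$.

Apply Lemma~4 to $A_1$, $B_1=M_{44}$ and $C_0=\{qp\mid q\in F^4\}$, taking for $I$ the set of all $i$ such
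that $\alpha_i$ vanishes on $A_1$. The matrix $Z$ shows that $m\geq1$. If $\wh{qp}$ is supported in $I$, then
all the forms $Y\mapsto pXYq$ are combinations of the $\beta_i$, $i\in I$. These forms span a space of
dimension $4m$, so $|I|\geq4m$. The restricted tensor has the rank of $\la2,4,4\ra$. By (\ref{yang}),
$r\geq25+4m+(4-m)\geq32$, a contradiction.

(d) The expression $\tr(XqwZ)=wZXq$ is a nondegenerate pairing between $X\ot w$ and $q\ot Z$, so it has rank
$48$. If every $\beta_i(qw)$ were a product of a form in $q$ and a form in $w$, this rank would be at most $r$.
So some $\beta_i(qw)$ has rank at least $2$. That its restriction to $V'$ also has rank at least $2$ is one more
nonempty open condition on $v$. \eop

Fix such a $v$. By (a), we can also fix $u_0\in U$ such that $x_{u_0}$ is invertible in $R$. Put
$$ \cY=\{\wh Y\mid vY=0\}\,,\qquad\cZ=\{\wh Z\mid Z\in M_{43}\}\,.$$
Both spaces have dimension $12$. For a subspace $A\sse R$ define
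$$ A^+=\sum_{u\in U}x_uA\,,\qquad A^-=\{f\in R\mid x_uf\in A\ \mbox{for all}\ u\in U\}\,.$$
By (\ref{basic}), $\cY^+\sse\cZ^\perp$.
\smallskip

\noindent{\bf Lemma 8.} {\em If $A$ is a nonzero subspace of $\cZ$ or of $\cZ^-$, then $\dim A^+>\dim A$.}
\smallskip

{\em Proof.} Multiplication by $x_{u_0}$ reduces the second case to the first. Suppose that $A\sse\cZ$ and
$\dim A^+\leq\dim A$. Then $A^+=x_{u_0}A$, so $A$ is invariant under the commuting diagonal operators
$x_u/x_{u_0}$. Let $\wh Z\in A$ be a common eigenvector. The form $p_i/p_i(u_0)$ is the same for all $i$ in
its support, contrary to Lemma~7(c). \eop

\paragraph{4. Two spaces of quotients.}
Put
$$ N=\cY^-\,,\qquad L=\cZ^-\,,\qquad\nu=\dim N\,,\qquad\lambda=\dim L\,.$$
A short decomposition forces these spaces to be large.
\smallskip

\noindent{\bf Lemma 9.} {\em $\nu+\lambda\geq72-2r\geq10$.}
\smallskip

{\em Proof.} Let $x_1,x_2,x_3$ be the elements $x_u$ for a basis of $U$, and let $K=\cZ^\perp$. Consider the
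maps $\delta_1\colon\cY^3\to K^3$ and $\delta_0\colon K^3\to R$ given by
\begin{align*}
\delta_1(y_1,y_2,y_3)&=(x_2y_3-x_3y_2,\ x_3y_1-x_1y_3,\ x_1y_2-x_2y_1)\,,\\
\delta_0(k_1,k_2,k_3)&=x_1k_1+x_2k_2+x_3k_3\,.
\end{align*}
Clearly $\delta_0\delta_1=0$. The $x_j$ have no common zero coordinate, so the kernel of $\delta_1$ consists
of the triples $(x_1f,x_2f,x_3f)$ with $f\in N$. Thus $\delta_1$ has rank $36-\nu$. The orthogonal complement
of the image of $\delta_0$ is $L$, so $\delta_0$ has rank $r-\lambda$. Hence
$(36-\nu)+(r-\lambda)\leq\dim K^3=3(r-12)$. \eop

To bound $\nu$ and $\lambda$ from above we return to matrices. For $f\in N$, $e\in L$ and $u\in U$, define
$Y_f(u)\in M_{44}$ and $Z_e(u)\in M_{43}$ by
$$ \wh{Y_f(u)}=x_uf\,,\qquad\wh{Z_e(u)}=x_ue\,.$$
The columns of $Y_f(u)$ lie in $V'$. Let $G$ be the span of all the maps $u\mapsto tY_f(u)$, where $f\in N$
and $t$ is any row. Its elements are linear maps from $U$ to the rows of length $4$. Let $H\sse M_{43}$ be the
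span of all $Z_e(u)$, and put $h=\dim H=\dim L^+$.
\smallskip

\noindent{\bf Lemma 10.} {\em The following assertions hold.

{\rm(a)} $Z_e(u)u'=Z_e(u')u$ for all $e\in L$ and $u,u'\in U$.

{\rm(b)} $g(u)zu'=g(u')zu$ for all $g\in G$, $z\in H$ and $u,u'\in U$.

{\rm(c)} $h\leq6$.

{\rm(d)} $\dim G\leq5$.}
\smallskip

{\em Proof.} (a) By (\ref{basic}), $vYZ_e(u)u'=\sigma(x_ux_{u'}e\wh Y)$. The right side is symmetric in
$u,u'$, and $vY$ is an arbitrary row.

(b) Similarly, $\tr(XY_f(u)Z_e(u'))=\sigma(\wh Xx_ux_{u'}fe)$ for all $X$. So
$Y_f(u)Z_e(u')=Y_f(u')Z_e(u)$. Multiply by $t$ on the left and by $u''\in U$ on the right, and use (a). This
gives the assertion for $g=tY_f$ and $z=Z_e(u'')$, and such elements span $G$ and $H$.

(c) Assign to $k\in R$ the bilinear form $(u,Y)\mapsto\sigma(kx_u\wh Y)$, where $Y$ is subject to $vY=0$.
This linear map kills $\cZ$, so its image has dimension at most $r-12\leq19$. The element $k=e\cdot\wh{u't}$
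goes to the form
$$ tYZ_e(u)u'=tYZ_e(u')u\,.$$
Hence the image contains all forms $tYzu$ with $z\in H$. They span a copy of $(V')^\ast\ot H$, so $3h\leq19$.

(d) This time assign to $k\in R$ the bilinear form $(u,Z)\mapsto\sigma(kx_u\wh Z)$. This map kills $\cY$, so
its image again has dimension at most $19$. The element $k=f\cdot\wh{u't}$ goes to $tY_f(u)Zu'$. Hence the
image contains the span of the forms $g(u)Zu'$ with $g\in G$ and $u'\in U$, which is a copy of $G\ot U$.

The elements $k=\wh Y$, $Y\in M_{44}$, give in addition the $4$-dimensional space of forms $wZu$. Expanding $u$
in a basis, we see that $wZu$ lies in $G\ot U$ only if $G$ contains all maps $u\mapsto p(u)w$, $p\in U^\ast$.
The rows $w$ with this property form a space of dimension at most $\frac13\dim G$. Thus
$3\dim G+4-\frac13\dim G\leq19$, that is, $\dim G\leq45/8$. \eop

As $\lambda\leq h\leq6$, Lemma~9 shows that $N\ne0$. For a subspace $U'\sse U$ let $G(U')$ be the span of all
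$g(u)$ with $g\in G$ and $u\in U'$. For $u\ne0$ put
$$ G(u)=G(Fu)\,,\qquad H_u=\{z\in H\mid zu=0\}\,,$$
and let $\omega(u)$ be the dimension of the span of all columns of all matrices in $H_u$.
\smallskip

\noindent{\bf Lemma 11.} {\em Let $u\ne0$ be a vector and $U'\ne0$ a subspace of $U$.

{\rm(a)} The map $f\mapsto Y_f(u)$ embeds $N$ into $V'\ot G(u)$, the space of matrices with columns in $V'$ and
rows in $G(u)$. Moreover,
$$\nu+\dim U'-1\leq3\dim G(U')\,.$$

{\rm(b)} $\dim G(u)\leq4-\omega(u)$, and so $\nu\leq12-3\omega(u)$.

{\rm(c)} If $H$ contains a matrix $qp$ of rank one, then $\nu\leq8$. If it also contains $qp'$, with
$p,p'\in U^\ast$ independent, then $G(U)q=0$ and $\nu\leq7$.}
\smallskip

{\em Proof.} (a) If $x_uf=0$, then $x_u\wh{Y_f(u_0)}=0$. By Lemma~7(b), $Y_f(u_0)=0$, whence $f=0$. So the
bilinear map $N\times U'\to V'\ot G(U')$ has no zero divisors, and (H) applies.

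(b) By Lemma~10(b), $g(u)z=0$ for all $g\in G$ and $z\in H_u$.

(c) For $z=qp$, Lemma~10(b) gives $G(\ker p)\,q=0$. Hence $\nu+1\leq9$ by (a). In the second case
$\ker p+\ker p'=U$, so $G(U)q=0$ and $\nu+2\leq9$. \eop

\noindent{\bf Lemma 12.} {\em $1\leq\lambda\leq h-2$.}
\smallskip

{\em Proof.} Choose five maps spanning $G$. Their values at $u$ form a $5\times4$ matrix, so by (D) there is
$u\ne0$ with $\dim G(u)\leq3$. Then $\nu\leq9$ by Lemma~11(a), and $\lambda\geq1$ by Lemma~9.

If multiplication by $x_u$ is injective on $L$ for every $u\ne0$, then $h\geq\lambda+2$ by (H). So suppose
that for some $u\ne0$ it has a kernel $L_0\ne0$ in $L$. It maps $L^+$ onto $(x_uL)^+$ and kills $L_0^+$.
If $x_uL\ne0$, then Lemma~8, applied to $L_0\sse\cZ^-$ and to $x_uL\sse\cZ$, gives
$$ h\geq\dim L_0^++\dim(x_uL)^+\geq(\dim L_0+1)+(\dim x_uL+1)=\lambda+2\,.$$

It remains to exclude the case $x_uL=0$. In this case $Z_e(u)=0$ for all $e\in L$, so $H=H_u$ by Lemma~10(a).
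Hence $h\leq2\omega(u)$, and $\lambda\leq2\omega(u)-1$ by Lemma~8. If $\omega(u)\geq2$, then Lemma~11(b) gives
$\nu+\lambda\leq11-\omega(u)\leq9$. If $\omega(u)=1$, then $\lambda=1$ and $H$ contains a matrix of rank one, so
$\nu+\lambda\leq9$ by Lemma~11(c). Both cases contradict Lemma~9. \eop

\paragraph{5. The proofs of the main theorems.}
By Lemmas 9, 10 and 12,
\begin{equation}\label{left}
3\leq h\leq6\,,\qquad\nu\geq12-h\,.
\end{equation}
So either $\nu\geq7$, or $\nu=h=6$. In treating these cases we shall use the fact that any two linear maps of
rank one on $U$ have a common nonzero kernel vector.
\smallskip

\noindent{\bf Statement 13.} {\em $\nu=h=6$.}
\smallskip

{\em Proof.} Suppose that $\nu\geq7$. Then $\omega(u)\leq1$ for all $u\ne0$, by Lemma~11(b). Let $D$ be the set
of matrices in $H$ of rank at most $2$. By (D), $\dim D\geq h-2\geq1$. Every nonzero element of $D$ lies in some
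$H_u$, and so has rank one. Any two of them lie in a common $H_u$, and so have the same column space $Fq$.
Therefore $D$ is the linear space $H\cap qU^\ast$.

If $h=3$, then $\nu\leq8$ by Lemma~11(c). If $h=4$, then $\dim D\geq2$, and $\nu\leq7$ by the same lemma. Both
bounds contradict (\ref{left}).

If $h\geq5$, then $D=qU^\ast$, and $H/D$ is a space of dimension at least $2$ of maps $U\to F^4/Fq$. By (D), it
contains a nonzero singular map. So there are $z\in H\setminus D$ and $u\ne0$ with $zu\in Fq$. Subtracting an
element of $qU^\ast$ from $z$, we may assume that $zu=0$. But then $z\in D$, a contradiction. \eop

\noindent{\bf Statement 14.} {\em $\dim G(u)=2$ for every $u\ne0$.}
\smallskip

{\em Proof.} Since $\nu=6$, Lemma~11 gives $\dim G(u)\geq2$ and $\omega(u)\leq2$ for all $u\ne0$. Suppose that
$\dim G(u)\geq3$ for some $u$. This is an open condition, so it holds for two independent vectors $u_1,u_2$.
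For these, $\omega(u_j)\leq1$ and $\dim H_{u_j}\geq h-4=2$. Hence
$$ H_{u_j}=\{q_jp\mid p\in U^\ast,\ pu_j=0\}$$
for some nonzero columns $q_1,q_2$. If $p\ne0$ vanishes on both $u_1$ and $u_2$, then $q_2p\in H_{u_1}$. So
$q_1$ and $q_2$ are proportional, and $H\supseteq qU^\ast$, where $q=q_1$.

Consider the $3$-dimensional space $\ov H=H/qU^\ast$ of maps $U\to F^4/Fq$, and let $u\ne0$. An element of
$\ov H$ that kills $u$ has a representative in $H_u$. The span of the columns of $H_u$ contains $q$ and has
dimension at most $2$. So the images of all elements of $\ov H$ that kill $u$ lie in one line. As in the
previous proof, it follows that all nonzero singular elements of $\ov H$ have rank one and have the same image.
Let this image be spanned by the class of a column $q'\notin Fq$.

By (D), the singular elements form a set of dimension at least $2$. So $H$ contains $q'p$ and $q'p'$ for two
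independent forms $p,p'$. By Lemma~11(c), $G(U)$ annihilates both $q$ and $q'$. Then $\dim G(U)\leq2$, and
Lemma~11(a) gives $\nu\leq4$, a contradiction. \eop

{\em Proof of Theorem 3.} By Statements 13 and 14 and Lemma~11(a), the map
$$ \varepsilon_u\colon N\to V'\ot G(u)\,,\qquad f\mapsto Y_f(u)\,,$$
is bijective for every $u\ne0$. Fix a column $q\in V'$ and a row $t$. Left multiplication by $qt$ preserves
$V'\ot G(u)$. So there is a unique $\theta_u\in\End(N)$ such that
$$ \varepsilon_u(\theta_uf)=qt\,\varepsilon_u(f)\qquad(f\in N)\,.$$
The operator $\theta_u$ depends only on the line $Fu$. As a map into $M_{44}$, $\varepsilon_u$ is injective and
depends linearly on $u$. Hence, by Cramer's rule, the entries of $\theta_u$ are regular functions on the whole
projective plane ${\mathbb P}(U)$. They are therefore constant, and we write $\theta_u=\theta$. Thus
$$ Y_{\theta f}(u)=qtY_f(u)\qquad\mbox{for all } f\in N,\ u\in U\,.$$

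Now take any index $i$, and let $u\in\ker p_i$. The $i$-th coordinate of $x_u\cdot\theta f$ is zero, which means
that $\beta_i(qtY_f(u))=0$. Since $q$, $t$ and $f$ were arbitrary,
$$ \beta_i(qw)=0\qquad\mbox{for all } q\in V',\ w\in G(\ker p_i)\,.$$
By Lemma~11(a), $3\dim G(\ker p_i)\geq\nu+1=7$, so $\dim G(\ker p_i)\geq3$. Hence for every $i$ the form
$\beta_i(qw)$, with $q\in V'$, has rank at most $1$. This contradicts Lemma~7(d), and proves that
$\rk\la3,4,4\ra\geq32$.

For the second bound apply Lemma~4 to $\la4,4,4\ra$ with $I=\emptyset$ and $B_1=M_{44}$. Let $A_1$ consist of the
matrices with zero last row, and $C_0$ of the matrices whose first three columns are zero. We get
$\rk\la4,4,4\ra\geq\rk\la3,4,4\ra+4\geq36$. \eop

{\em Proof of Theorem 1.} By Theorem~3 and (\ref{yang}), $s(4)\geq\min(16+32,\ 2\cdot25)=48$. So (A) and (B)
follow from Proposition~2. For the example, use the construction in the proof of Proposition~2 with $d=2$,
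taking for each half the decomposition of length $26$ from \cite{HK}. \eop

\paragraph{6. Further restrictions.}
We have shown that $48\leq s(4)\leq52$, and the exact value remains open. By Proposition~2 and (\ref{yang}),
Theorem~1 extends to $l=48$ over $F$ if and only if $\rk\la3,4,4\ra\geq33$ over $F$. We have not proved this
inequality. For the lengths $48$ and $49$, however, (A) can fail in only one way: one row or column must be
treated separately from the other three.
\smallskip

\noindent{\bf Proposition 15.} {\em Let $\cP$ be a decomposition of $\la4,4,4\ra$ of length $l\leq49$, and let
$g\ne1$ be an automorphism that fixes all its summands. Then $g$ is one-sided, and its non-scalar matrix is
diagonalizable, with eigenvalues of multiplicities $3$ and $1$. Up to the order of the factors and a change of
bases, $\cP$ is the union of a decomposition of $\la3,4,4\ra$ and a decomposition of $\la1,4,4\ra$.}
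\smallskip

{\em Proof.} As in Section~2, $g=T(a,b,c)$ with $a,b,c$ diagonalizable, and the first inequality in
(\ref{blocks}) holds. Its right side does not increase when parts of the partitions $(d_i)$, $(e_j)$, $(f_k)$ are
merged. If one of the three partitions can be merged into $(2,2)$, then $l\geq2\,\rk\la2,4,4\ra\geq50$. So each
of them is $(4)$ or $(3,1)$. If at least two are $(3,1)$, then
$$ l\geq\rk\la3,3,4\ra+2\,\rk\la1,3,4\ra+\rk\la1,1,4\ra\geq24+24+4=52\,.$$
Hence exactly one is $(3,1)$. There are then just two blocks, and they have different pairs of eigenvalues. So
each block is the sum of its own part of $\cP$. \eop

\end{document}
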